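\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}[2]{\mathsf{KL}(#1\,\Vert\,#2)}
\newcommand{\TV}[2]{\mathsf{TV}(#1,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
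\newcommand{\poly}{\mathrm{poly}}
\newcommand{\es}{\varepsilon_{\mathrm{sc}}}
\newcommand{\en}{\varepsilon_{\mathrm{num}}}

\title{Posterior Sampling Is Hard Only When the Posterior Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the posterior of a linear Gaussian measurement from the $L^2$-accurate scores of a diffusion prior is intractable in the worst case. We show that the only obstacle is a discontinuity of the posterior. Reveal the measurement gradually, and let $\cJ(\lambda)$ be the part of its information that cannot be accounted for by moving posterior mass at most $\lambda$ noise standard deviations at a time. For every prior of bounded support, one chain of annealed Langevin Monte Carlo has $\mathsf{KL}$ error at most $\cJ(\lambda)+\epsilon$, on average over the measurement, after $\poly\cdot e^{O(\lambda^2)}$ score evaluations. With $e^{O(\cJ(\lambda)+1)}$ weighted chains it reaches any fixed accuracy in total variation. We assume no smoothness, no functional inequality and no bound on the number of modes, and neither exponent can be improved by more than a constant factor. A refinement of $\cJ$ gives a necessary and sufficient condition for the chain to track the posterior in polynomial time. As an application, a posterior that has an accurate Lipschitz sampler at each noise level, however expensive, can be sampled efficiently from the prior scores alone. We also show that the $\mathsf{KL}$ guarantee of \citet{prss} for posteriors of noised priors does not hold with polynomial constants.
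\end{abstract}

\section{Introduction}

A diffusion model stores a prior $p$ as a family of denoisers, and $L^2$-accurate denoisers suffice to sample from essentially any $p$ in polynomial time \citep{chen23,benton}. One would like to reuse the same model for many inverse problems. Given a measurement $y=Ax+\zeta$ with standard Gaussian noise $\zeta$, the task is to sample from
\begin{equation}\tag{Posterior Sampling}
\mu_0(dx)\propto e^{-\|y-Ax\|^2/2}\,p(dx)
\end{equation}
with no further training. If one-way functions exist, no efficient algorithm does this for all priors \citep{gupta}. Positive results therefore restrict the prior, for instance to be log-concave \citep{xgp}, or restrict the operator \citep{bruna,mrr}.

\citet{prss} proposed to run annealed Langevin Monte Carlo along the posteriors of progressively less noised priors. They identified an obstacle: along this path, mass can leave one mode and appear in a distant one. They argued that a polynomially small amount of noise removes the obstacle. It does not, even in two dimensions (Proposition~\ref{prop:counter}). Their diagnosis nevertheless raises a basic question. Are such jumps the \emph{only} reason that posterior sampling is hard, and what does a jump cost?

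\textbf{Contributions.} We answer both questions for linear Gaussian measurements. We noise the measurement together with the prior, so that annealing becomes a sequence of small Bayesian updates. Each update can be explained partly by moving mass and partly by reweighting it. The \emph{residual information} $\cR(\kappa)$ is the total $\mathsf{KL}$ cost of the reweighting that remains when each update may use transport of action $\kappa$. It is at most the mutual information $I(x;y)$, and it can vanish when that information is of order $d$. Our algorithm competes with the best such explanation without knowing it.
\begin{enumerate}
\item[a.] For every prior of bounded support, one chain of polynomial length in $\kappa$ has expected $\mathsf{KL}$ error at most $\cR(\kappa)+\epsilon$. This holds whether $\cR(\kappa)$ is small or large. With $e^{O(\cR(\kappa)+1)}$ weighted chains, the total variation error is any desired constant (Theorem~\ref{thm:main}).
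\item[b.] The chain tracks its targets to inverse-polynomial accuracy in polynomial time \emph{if and only if} $\cR$ becomes inverse-polynomially small at polynomial $\kappa$ (Theorem~\ref{thm:converse}).
\item[c.] A jump of $\lambda$ noise standard deviations costs action at most $e^{\lambda^2}$, for any prior. Posterior sampling to constant accuracy therefore takes
\[
\poly\cdot\exp\Big(O\big(\min_\lambda\,[\lambda^2+\cJ(\lambda)]\big)\Big)
\]
score evaluations, where $\cJ(\lambda)$ is the information carried by longer jumps (Corollary~\ref{cor:jump}). Each of the two terms is necessary for every algorithm (Theorem~\ref{thm:lower}).
\end{enumerate}
Section~\ref{sec:implications} gives two consequences. If the prior is any mixture of log-concave laws with label $Z$, possibly a continuum of them, one chain has error at most $I(Z;y)+\epsilon$ in polynomial time. If a stable sampler for the posterior merely exists at each noise level, annealed Langevin is a fast one.

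\textbf{Notation:} We write $\gamma_t=\cN(0,tI)$, $p_t=p*\gamma_t$ and $\nu(f)=\int f\,d\nu$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The statement $W_\infty(\xi,\xi')\le r$ means that $\xi$ and $\xi'$ have a coupling at distance at most $r$ almost surely. Expectations of divergences are over the measurement and its noised copies.

\subsection{Related Works}

\textbf{Annealed sampling:} \citet{guo} bound the error of annealed Langevin by the Wasserstein action of the path. \citet{cordero} and \citet{nitanda} develop such bounds for diffusion paths and for guidance. \citet{he} relax the action to a weak action on finite state spaces, and the case of small $\cR$ in Theorem~\ref{thm:main} is in the same spirit. The action is exponentially large once a constant amount of mass has to move between well-separated modes \citep{chenliu}. Our bound stays informative in that regime. It charges for the information that the mode weights receive, and it does not depend on the barriers between them.

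\textbf{Posterior sampling:} The closest positive result is that of \citet{xgp}. They anneal the measurement noise and obtain a total variation guarantee, on average over $y$, for smooth strongly log-concave priors with $L^4$-accurate scores. They also treat locally log-concave priors given an additional Gaussian measurement. We adopt their average-case criterion. Noising the measurement along with the sample is a standard heuristic \citep{song21,snips,repaint}, and \citet{trippe} added particle weights to it. The exact reduction to the posterior of a noised prior that we use in Section~\ref{sec:background} appears in other forms in \citet{bruna} and \citet{wwd}. Our lower bound adapts the construction of \citet{gupta}, using the coset codes of \citet{wyner}.

\textbf{Reweighting and information:} Weighted annealing goes back to \citet{neal}, and the principle that importance sampling needs about $e^{\mathsf{KL}}$ samples is due to \citet{cd}. See \citet{ms} and \citet{golowich} for non-asymptotic bounds on sequential versions. Splitting a change of measure into transport and reweighting is the idea of unbalanced optimal transport \citep{lms}, and the summands of $\cJ$ are shifted divergences in the sense of \citet{fmtt}. Our step-by-step accounting of $\mathsf{KL}$ error has relatives in stochastic thermodynamics \citep{still} and in the theory of inaccessible entropy \citep{achv}.

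\textbf{Stability:} \citet{ams} show that Wasserstein instability of a Gibbs measure rules out stable samplers. Corollary~\ref{cor:stable} complements this for linear inverse problems, by turning any stable sampler into a fast one.

\section{Background}\label{sec:background}

\textbf{Completing the measurement:} Normalize so that $\|A\|\le1$, and let $H=(I-A^\top A)^{1/2}$. For inpainting, $H$ is the projection onto the missing pixels. With independent standard Brownian motions $B$ in $\R^d$ and $B'$ in $\R^m$, set
\[
u(t)=Hx+B_t,\qquad y(t)=Ax+B'_t,\qquad x(t)=Hu(t)+A^\top y(t).
\]
The measurement is $y=y(1)$. Since $H^2+A^\top A=I$, the process $x(t)-x$ is a standard Brownian motion, so $x(t)\sim p_t$. The component of $(u(t),y(t))$ orthogonal to the range of $z\mapsto(Hz,Az)$ is noise independent of $x$ and $x(\cdot)$. Hence
\begin{equation}\label{eq:suff}
\Law\big(x(s)\mid u(t),y(t)\big)=\Law\big(x(s)\mid x(t)\big)\qquad(0\le s\le t).
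\end{equation}
To sample the posterior it is thus enough to sample $u(1)$ given $y$, and then run the unconditional reverse diffusion from $x(1)$.

As usual, we stop the reverse diffusion at a time $t_*\in(0,1]$, because $p$ need not have a density. Our target is $\mu_*=\Law(x(t_*)\mid y)$. It satisfies $\E W_2^2(\mu_*,\mu_0)\le dt_*$, and all costs will be polynomial in $\log(1/t_*)$.

\textbf{The annealing path:} Fix $h\in(0,1/2]$, and let $t_k=(1+h)^k$ and $y_k=y(t_k)$, so that $y_0=y$. Define
\[
\mu_k=\Law(x\mid y_k),\qquad \xi_k=\Law(Hx\mid y_k),\qquad \nu_k=\xi_k*\gamma_{t_k},\qquad \nu_k^+=\xi_{k-1}*\gamma_{t_k}.
\]
Thus $\nu_k$ is the law of $u(t_k)$ given $y_k$, and $\nu_k^+$ is its Bayesian update on seeing $y_{k-1}$. The image of $\nu_k$ under $u\mapsto Hu+A^\top y_k$ is the posterior of the noised prior $p_{t_k}$ given $y_k$.

\textbf{Langevin dynamics:} Let $\varphi_t(z)=\E[x\mid x(t)=z]=z+t\nabla\log p_t(z)$ be the denoiser. By Tweedie's formula and \eqref{eq:suff}, the Langevin diffusion for $\nu_k$, sped up by the factor $t_k$, is
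\begin{equation}\tag{Langevin}\label{eq:LD}
dU_s=\big(H\varphi_{t_k}(HU_s+A^\top y_k)-U_s\big)\,ds+\sqrt{2t_k}\,dW_s .
\end{equation}
We write $P^k_s$ for its semigroup and $\cE_k(f)=t_k\,\nu_k(\|\nabla f\|^2)$ for its Dirichlet form. We write $\hat P^k_s$ for its Euler discretization with step $\delta$ and a learned denoiser $\hat\varphi$, and call this Langevin Monte Carlo (LMC).

\textbf{Action:} For a probability measure $\nu$, let
\[
\|\nu-\nu_k\|_k=\sup\{\nu(f)-\nu_k(f):\ f\text{ bounded and Lipschitz},\ \cE_k(f)\le1\}.
\]
By duality, $\|\nu-\nu_k\|_k^2$ is the least value of $\nu_k(\|v\|^2)/t_k$ over velocity fields with $\nu-\nu_k=-\nabla\cdot(\nu_kv)$. It is the one-step form of the action, measured in units of the current noise.

\subsection{Transport and Reweighting}

\begin{definition}
For $\kappa,\lambda\ge0$, the \emph{residual information} and the \emph{jump information} are
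\begin{align*}
\cR(\kappa)&=\sum_{k\ge1}\E\,\inf\big\{\KL{\nu_k^+}{\nu}:\ \|\nu-\nu_k\|_k^2\le\kappa\big\},\\
\cJ(\lambda)&=\sum_{k\ge1}\E\,\inf\big\{\KL{\xi_{k-1}}{\xi}:\ W_\infty(\xi,\xi_k)\le\lambda\sqrt{t_k}\big\}.
\end{align*}
\end{definition}

Each summand first moves the old posterior within a budget, and then pays in $\mathsf{KL}$ for the rest of the update. By the chain rule,
\[
\cR(0)\le\cJ(0)\le I(Hx;y)\le I(x;y).
\]
Both quantities vanish for unconditional generation ($A=0$) and for denoising ($H=0$). Modes contribute nothing unless the measurement changes their weights. The permitted jump also scales with the noise, so a choice between distant modes is free if the measurement settles it while the noise is still large.

\subsection{Noising the Prior Does Not Remove Jumps}

\citet{prss} study the path $p^{\mathrm{OU}}_se^{-R}/Z$, where $p_s^{\mathrm{OU}}$ is the prior after Ornstein--Uhlenbeck time $s$ and $R$ is convex. Their Theorem 4.4 states that annealed LMC, slowed down by a factor $K$, tracks this path in $\mathsf{KL}$ down to $s=K^{-3/16}$. Its proof asserts polynomial dependence on the sub-Gaussian and smoothness constants. That would leave no room for a term like $\cR$, so we record that it fails.

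\begin{proposition}\label{prop:counter}
For large $\omega$ there are a prior on $\R^2$ and a convex quadratic $R$ that satisfy the assumptions of \citet{prss} with all constants $O(\omega^2)$, and for which the following holds. Run their Algorithm 1 with step size at most $1$, initial time $T_{ws}\ge2$, slowdown $K\ge\omega$, and $e^{o(\omega)}$ annealing steps. Then for $s=o(\omega^{-2})$, every iterate is at total variation distance at least $0.15$ from $p_s^{\mathrm{OU}}e^{-R}/Z$.
\end{proposition}

This covers $K=\omega^c$ for every $c\ge11$. The gap is in their Lemma B.2, which bounds $W_2$ by a constant multiple of $W_1$ for sub-Gaussian laws. Moving mass $\epsilon$ between two points at unit distance gives $W_1=\epsilon$ and $W_2=\sqrt\epsilon$. The example does not concern their Fisher divergence bound.

\section{Annealed Langevin Monte Carlo with a Re-noised Measurement}

Algorithm~\ref{alg} has the following phases.
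\begin{itemize}
\item \textbf{Re-noising:} We extend $y=y_0$ to $y_1,\dots,y_n$ by adding independent Gaussian increments.
\item \textbf{Annealing:} A chain starts at $\gamma_{t_n}\approx\nu_n$ and runs LMC towards $\nu_{n-1},\dots,\nu_0$ in turn.
\item \textbf{Weighting:} If there are several chains, each is scored by how well its surroundings predict the next measurement. The score uses the likelihood ratio
\[
\ell_k(x)\propto\exp\Big(-\frac{\|y_{k-1}-Ax\|^2}{2t_{k-1}}+\frac{\|y_k-Ax\|^2}{2t_k}\Big).
\]
\item \textbf{Denoising:} We finish with the unconditional reverse diffusion. $\mathsf{Denoise}(z,t\to t')$ denotes its Euler scheme started at $z$, on a geometric grid of ratio at most $1+\delta$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Annealed LMC with a re-noised measurement}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y$; levels $n$; integer times $T\ge\tau\ge1$; step $\delta$ with $1/\delta$ an integer; $N$ chains; $J$ probes; $\epsilon_0$
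\STATE $y_0=y$, and $y_k=y_{k-1}+\cN(0,(t_k-t_{k-1})I)$ for $k=1,\dots,n$
\FOR{each of the $N$ chains independently}
\STATE $U_n\sim\gamma_{t_n}$, \ $W=1$
\FOR{$k=n$ down to $1$}
\STATE For $j\le J$, draw $U'\sim\hat P^k_\tau(U_k,\cdot)$ and let the \emph{probe} $X_j$ be $\mathsf{Denoise}(HU'+A^\top y_k,\,t_k\to\delta)$, projected onto the ball of radius $D$
\STATE $W\leftarrow W\cdot\frac1J\sum_j\ell_k(X_j)$ \hfill (lines 5 and 6 can be skipped if $N=1$)
\STATE $U_{k-1}\sim\hat P^{k-1}_T(U_k,\cdot)$
\ENDFOR
\ENDFOR
\STATE Select one chain with probability proportional to $W$
\STATE With probability $\epsilon_0$, replace its $U_0$ by a draw from the density $2^{-d}e^{-\|u\|_1}$
\RETURN $\mathsf{Denoise}(HU_0+A^\top y,\,1\to t_*)$
\end{algorithmic}
\end{algorithm}

We write $\rho$ for the law of the output given $y$, and $\rho_k$ for the law of $U_k$ in one chain given $y_k,\dots,y_n$. Line 11 only controls the tail of a log-likelihood ratio.

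\textbf{A note on re-noising:} Independent increments make the path rough, and this is essential. Along a differentiable path each step costs $O(h^2)$ in $\mathsf{KL}$. The sum of these costs tends to zero with $h$ for every instance, so it cannot control the error. With independent increments the posteriors form a martingale, and the step costs add up to a mutual information.

\section{Results}

Complete proofs are in the appendices. We have not optimized the polynomials.

\begin{assumption}\label{as}
We assume the following.
\begin{itemize}
\item[(i)] The prior $p$ is supported in the ball of radius $D\ge1$ about the origin of $\R^d$.
\item[(ii)] $y=Ax+\zeta$, with $x\sim p$ and $\zeta\sim\cN(0,I_m)$ independent, $\|A\|\le1$ and $m\le d$.
\item[(iii)] $\hat\varphi_t$ takes values in that ball, and $\E\|\hat\varphi_t(x(t))-\varphi_t(x(t))\|^2\le t\es^2$ for all $t>0$.
\end{itemize}
\end{assumption}

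\begin{remark}
The restrictions on $A$, $m$ and the noise variance are normalizations. A prior of radius $D_0$ observed with noise level $\sigma$ corresponds to $D=\max(1,\|A\|D_0/\sigma)$. Condition (iii) is the usual $L^2$ bound on the score error, since projecting onto the ball can only reduce that error.
\end{remark}

Call the grid \emph{fine} if $h\le1/(4dD^2)$. Below, $\poly$ denotes a polynomial in $d$, $D$, $1/h$, $1/\epsilon$ and $\log(1/t_*)$. We say that a chain has \emph{cost} $S$ if it makes at most $S$ denoiser calls and its guarantee holds whenever $\es\le1/S$. In particular, the required score accuracy does not depend on $N$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold on a fine grid, and let $\kappa\ge0$ and $\epsilon\in(0,1)$. Algorithm~\ref{alg} can be run at cost $\poly\cdot(1+\kappa)^{O(1)}$ per chain so that the following hold.
\begin{itemize}
\item[(a)] With $N=1$,
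\[
\E\,\KL{\mu_*}{\rho}\le\cR(\kappa)+\epsilon\qquad\text{and}\qquad\max_{k\le n}\E\,\TV{\rho_k}{\nu_k}\le\sqrt{\cR(\kappa)}+\epsilon .
\]
\item[(b)] With $N\ge\exp\big(c(\cR(\kappa)+1)/\epsilon\big)$, where $c$ is an absolute constant, $\E\,\TV{\mu_*}{\rho}\le\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
We compare the algorithm with a closed-loop process, in which the chain generates its own next measurement from one of its probes. By reversibility, the state of that process after the new measurement has law close to $\nu_k^+P_\tau^k$. This differs from the next target only by local motion, which a longer LMC run undoes. So the closed-loop process is accurate for \emph{every} prior, and it evaluates scores only where they are reliable. Its $\mathsf{KL}$ divergence from the real algorithm is about $\sum_k\E\,\KL{\nu_k^+P_\tau^k}{\nu_k}$, the information that survives Langevin time $\tau$. For $\tau\gg\kappa$, transport of action $\kappa$ does not survive, which leaves $\cR(\kappa)$. The weight $W$ is the likelihood ratio of the two processes, and this gives (b).
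\end{proof}

\begin{theorem}[Necessity]\label{thm:converse}
Let Assumption~\ref{as} hold on a fine grid, and let $\eta\in(0,1)$. Run one chain with $t_n\ge D^2/\eta$ and with the numerical error $\en$ of \eqref{eq:en} at most $\eta$. If $\E\,\TV{\rho_k}{\nu_k}\le\eta$ for all $k\le n$, then
\[
\cR(2T/\eta^3)\lesssim h^{-1}\log(2D/\eta)\sqrt\eta .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
If LMC carries $\nu_k$ to $\nu_{k-1}$, then a longer run of the diffusion carries $\nu_k^+$ back to $\nu_k$. Its reversed trajectories form a transport of bounded action that explains nearly all of the update.
\end{proof}

Consider instances with exact scores and with $D$ and $1/h$ polynomial in $d$. The two theorems show that the chain tracks the path in this sense, to every inverse-polynomial accuracy in polynomial time, exactly when for every $c$ there is a $c'$ with $\cR(d^{c'})\le d^{-c}$ for large $d$.

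\begin{corollary}[The cost of jumps]\label{cor:jump}
For every prior, $\cR(e^{\lambda^2}-1)\le\cJ(\lambda)$. Hence Theorem~\ref{thm:main} holds with $\cJ(\lambda)$ in place of $\cR(\kappa)$, at cost $\poly\cdot e^{O(\lambda^2)}$ per chain.
\end{corollary}

So sampling to constant accuracy takes polynomial time unless jumps longer than $\sqrt{\log d}$ noise standard deviations carry more than $O(\log d)$ nats. The next theorem shows that the tradeoff is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m$ be a large multiple of $6$, let $I=\frac m6\log2$, and let $A$ read the last $m$ coordinates of $\R^{2m}$. There is a family of priors and denoisers satisfying Assumption~\ref{as} with $D=O(\sqrt m)$ and $\es\le e^{-m/2}$, such that:
\begin{itemize}
\item[(a)] Every member has $\cJ(0)\le I$, and has $\cJ(\lambda)=0$ for some $\lambda$ with $\lambda^2=O(I)$.
\item[(b)] Every algorithm that makes $Q$ denoiser calls has, on some member,
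\[
\E\,\KL{\mu_*}{\rho}\ge I-\log(Q+2)-1\qquad\text{and}\qquad\E\,\TV{\mu_*}{\rho}\ge1-(Q+4)e^{-I}.
\]
\end{itemize}
\end{theorem}

Thus no polynomial-time algorithm improves the coefficient $1$ of $\cR$ in Theorem~\ref{thm:main}(a). Also, neither $\lambda^2$ nor $\cJ(\lambda)$ can be replaced by a term of smaller order in the exponent of the total cost.

\subsection{Mode Weights and Stable Samplers: Implications of the Results}\label{sec:implications}

\textbf{Mode weights.} \citet{prss} sought a guarantee against mode collapse. The following one holds for any number of modes and needs no separation between them.

\begin{corollary}\label{cor:latent}
Let $Z$ be any latent variable of the prior, unknown to the algorithm. Suppose that for all $t\ge1$, the law of $u(t)$ given $(Z,y(t))$ has Poincar\'e constant at most $c_Pt$. Then, on a fine grid,
\[
\cR(\kappa)\le I(Z;y)+O(c_PdD^2/\kappa).
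\]
So one chain of cost $\poly\cdot(1+c_P)^{O(1)}$ has $\E\,\KL{\mu_*}{\rho}\le I(Z;y)+\epsilon$. The hypothesis holds in these cases, where in (ii) and (iii) $x=(G(v,Z),v)$ and $A$ reads the block $v$.
\begin{itemize}
\item[(i)] Given $Z$, $x$ is log-concave. Then $c_P=O(D^2)$.
\item[(ii)] Given $Z$, $v$ is log-concave, and $G$ is $L$-Lipschitz in $v$. Then $c_P=O(1+L^2D^2)$.
\item[(iii)] Given $Z$, the coordinates of $v$ are independent, and changing one of them moves $G$ by at most $\lambda$. Then $c_P=1+me^{\lambda^2}$.
\end{itemize}
\end{corollary}

With trivial $Z$, case (i) is a $\mathsf{KL}$ guarantee for log-concave priors of bounded support from $L^2$-accurate scores. In (ii) and (iii), take $Z$ independent of $v$. The error is then $\epsilon$, even if the missing block has exponentially many well-separated modes and shares $\Omega(d)$ nats with the measurement.

\textbf{Stable samplers.} When long jumps are rare, a simpler argument works on any grid. Let $j_k(\lambda)$ be the least probability of a distance greater than $\lambda\sqrt{t_{k-1}}$, over all couplings of $\xi_k$ and $\xi_{k-1}$.

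\begin{theorem}\label{thm:coarse}
Under Assumption~\ref{as}, for any $h\le1/2$, one chain of cost $\poly\cdot e^{O(\lambda^2+h^2d)}$ has
\[
\E\,\TV{\mu_*}{\rho}\le\sum_{k\ge1}\E\,j_k(\lambda)+\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:stable}
Let Assumption~\ref{as} hold, and let $L\ge1$, $1\le\lambda^2\le d/2$ and $\eta\ge e^{-d/2}$. Suppose there are an independent random seed $\sigma$ and maps $G_t$, $t\ge1$, of any computational complexity, with
\[
\|G_t(y,\sigma)-G_s(y',\sigma)\|\le L\big(\|y-y'\|+\sqrt{d\,|t-s|}\big).
\]
Suppose that, given $y(t)$, the output $G_t(y(t),\sigma)$ can be coupled to within $\lambda\sqrt t$ of a sample from $\Law(x\mid y(t))$, with average failure probability at most $\eta$. Then, with $h=\lambda^2/(L^2d)$, one chain of cost $\poly\cdot e^{O(\lambda^2)}$ has
\[
\E\,\TV{\mu_*}{\rho}\le\epsilon+O\big(\eta\,h^{-1}\log(2+D/\lambda)\big).
\]
\end{corollary}

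\begin{remark}
If $L$ and $D$ are polynomial, $\lambda^2=O(\log d)$ and $\eta$ is negligible, the cost is polynomial. An accurate Lipschitz conditional generator can then be replaced by the unconditional model. At the other extreme, let $L=O(1)$ and $D=O(\sqrt d)$, and suppose only that the mean squared $W_2$ error of $G_t$ is $o(d)$, uniformly in $t$. Take $\lambda^2=\theta d$, apply Markov's inequality, and let $\theta\to0$ slowly. This gives \emph{total variation} error $o(1)$ at cost $e^{o(d)}$. So an exponentially hard posterior must be unstable at some noise level.
\end{remark}

\section{Conclusion}

We have bounded the cost of posterior sampling by the cheapest way of splitting Bayesian updates into transport and reweighting. The cost is polynomial in the action of the transport and exponential in the information left to the reweighting. The same quantity characterizes when annealed Langevin tracks its path, and the resulting jump bound is optimal in the worst case.

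The guarantees are averages over a linear Gaussian measurement drawn from the model. General convex likelihoods, and measurements that conflict with the prior, do not come with the martingale structure that we use. It remains open what replaces $\cR$ there.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et al.(2019)]{achv} R.~Agrawal, Y.-H.~Chen, T.~Horel, S.~Vadhan. Unifying computational entropies via Kullback--Leibler divergence. CRYPTO, 2019.
\bibitem[Bakry et al.(2014)]{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Benton et al.(2024)]{benton} J.~Benton, V.~De Bortoli, A.~Doucet, G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem[Bobkov(1999)]{bobkov} S.~Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann.\ Probab.}, 1999.
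\bibitem[Bruna and Han(2024)]{bruna} J.~Bruna, J.~Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
\bibitem[Chatterjee and Diaconis(2018)]{cd} S.~Chatterjee, P.~Diaconis. The sample size required in importance sampling. \emph{Ann.\ Appl.\ Probab.}, 2018.
\bibitem[Chen and Liu(2026)]{chenliu} H.~Chen, S.~Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.
\bibitem[Chen et al.(2021)]{ccn} H.-B.~Chen, S.~Chewi, J.~Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J.\ Funct.\ Anal.}, 2021.
\bibitem[Chen et al.(2023)]{chen23} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, A.~Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem[Cordero-Encinar et al.(2025)]{cordero} P.~Cordero-Encinar, O.~D.~Akyildiz, A.~Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. Preprint, 2025.
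\bibitem[El Alaoui et al.(2023)]{ams} A.~El Alaoui, A.~Montanari, M.~Sellke. Sampling from mean-field Gibbs measures via diffusion processes. arXiv:2310.08912.
\bibitem[Feldman et al.(2018)]{fmtt} V.~Feldman, I.~Mironov, K.~Talwar, A.~Thakurta. Privacy amplification by iteration. FOCS, 2018.
\bibitem[Golowich et al.(2026)]{golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~Foster, A.~Krishnamurthy. Reject, resample, repeat. arXiv:2603.07887.
\bibitem[Guo et al.(2025)]{guo} W.~Guo, M.~Tao, Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.
\bibitem[Gupta et al.(2024)]{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, Z.~Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
\bibitem[He et al.(2026)]{he} Y.~He, T.~Jiang, Z.~Lei, S.~Wang, C.~Zhang. Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework. arXiv:2605.05877.
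\bibitem[Kawar et al.(2021)]{snips} B.~Kawar, G.~Vaksman, M.~Elad. SNIPS: Solving noisy inverse problems stochastically. NeurIPS, 2021.
\bibitem[Lehec(2013)]{lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Stat.}, 2013.
\bibitem[Liero et al.(2018)]{lms} M.~Liero, A.~Mielke, G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent.\ Math.}, 2018.
\bibitem[Lugmayr et al.(2022)]{repaint} A.~Lugmayr et al. RePaint: Inpainting using denoising diffusion probabilistic models. CVPR, 2022.
\bibitem[Mathews and Schmidler(2024)]{ms} J.~Mathews, S.~Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. \emph{Ann.\ Appl.\ Probab.}, 2024.
\bibitem[Moitra et al.(2026)]{mrr} A.~Moitra, A.~Risteski, D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
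\bibitem[Neal(2001)]{neal} R.~Neal. Annealed importance sampling. \emph{Stat.\ Comput.}, 2001.
\bibitem[Nitanda et al.(2026)]{nitanda} A.~Nitanda, D.~Bu, Y.~Lyu, T.~Veeravalli. Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950.
\bibitem[Parulekar et al.(2025)]{prss} A.~Parulekar, L.~Rout, K.~Shanmugam, S.~Shakkottai. Efficient approximate posterior sampling with annealed Langevin Monte Carlo. arXiv:2508.07631.
\bibitem[Song et al.(2021)]{song21} Y.~Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem[Still et al.(2012)]{still} S.~Still, D.~Sivak, A.~Bell, G.~Crooks. Thermodynamics of prediction. \emph{Phys.\ Rev.\ Lett.}, 2012.
\bibitem[Trippe et al.(2023)]{trippe} B.~Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. ICLR, 2023.
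\bibitem[Wang et al.(2026)]{wwd} W.~Wang, J.~Weare, A.~Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642.
\bibitem[Wyner(1975)]{wyner} A.~Wyner. The wire-tap channel. \emph{Bell Syst.\ Tech.\ J.}, 1975.
\bibitem[Xun et al.(2025)]{xgp} Z.~Xun, S.~Gupta, E.~Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. NeurIPS, 2025.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Langevin Dynamics and Discretization}

Nothing in this subsection needs a fine grid. The drift in \eqref{eq:LD} has Jacobian $\mathrm{Cov}(Hx\mid u(t_k),y_k)/t_k-I$. It is therefore smooth and $D^2$-Lipschitz, and $P^k_s$ is reversible for $\nu_k$.

\begin{lemma}\label{lem:facts}
Let $f$ be bounded, let $\psi$ be Lipschitz, and let $(U_s)$ solve \eqref{eq:LD} with $U_0\sim\nu_k$.
\begin{enumerate}
\item[(i)] $\cE_k(P^k_sf)\le\nu_k(f^2)/s$.
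\item[(ii)] $\nu_k\big((P_s^k\psi-\psi)^2\big)\le\E(\psi(U_s)-\psi(U_0))^2\le2s\,\cE_k(\psi)$.
\item[(iii)] If $0\le f\le1$ and $s\ge1$, then $t_k\|\nabla P_s^kf\|^2\le D^2$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the spectral theorem and Jensen's inequality, since $re^{-2sr}\le1/s$ and $1-e^{-sr}\le sr$ for $r\ge0$. The diffusion has Bakry--\'Emery curvature at least $-D^2$. The reverse local Poincar\'e inequality \citep[Theorem 4.7.2]{bgl} then states that
\[
t_k\|\nabla P^k_sf\|^2\le\frac{D^2}{1-e^{-2D^2s}}\big(P^k_sf^2-(P^k_sf)^2\big).
\]
The last factor is at most $1/4$, which gives (iii).
\end{proof}

All numerical errors are measured by
\begin{equation}\label{eq:en}
\en^2=\Big(T+\log\frac{t_n}{\min(\delta,t_*)}\Big)\big(\es^2+\delta dD^4\big).
\end{equation}

\begin{lemma}\label{lem:num}
For $k\le n$, $s\in\{\tau,T\}$ and $t'\in\{\delta,t_*\}$,
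\begin{align*}
\E\int\KL{P_s^k(u,\cdot)}{\hat P_s^k(u,\cdot)}\,\nu_k(du)&\le\en^2,\\
\E\,\KL{\Law(x(t')\mid x(t_k))}{\mathsf{Denoise}(x(t_k),t_k\to t')}&\le\en^2 .
\end{align*}
By Pinsker's inequality, the same bounds hold for the squared total variation distances.
\end{lemma}

\begin{proof}
We use the following form of Girsanov's bound \citep{lehec}. If $dX=b_r\,dr+\sigma\,dW$ with $b$ adapted, the expected $\mathsf{KL}$ divergence of $\Law(X_s\mid X_0)$ from $\cN(X_0+s\,v(X_0),\sigma^2sI)$ is at most $\frac1{2\sigma^2}\E\int_0^s\|b_r-v(X_0)\|^2dr$. We sum this over the Euler steps by the chain rule.

For the stationary Langevin diffusion, $HU_r+A^\top y_k$ has law $p_{t_k}$ after averaging over $y_k$. By Lemma~\ref{lem:facts}(ii), the mean squared displacement within one step is at most $2\delta t_kd$. The total is thus at most
\[
\frac{s}{4t_k}\big(2t_k\es^2+4D^4\delta t_kd\big)\le\en^2 .
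\]

The reverse diffusion has drift $S_r=\nabla\log p_r(x(r))$ and $\sigma=1$. As in \citet{benton}, we use that $S_t=\E[S_r\mid x(t)]$ for $r<t$. Put $F(r)=\E\|S_r\|^2$, which is decreasing and at most $d/r$. In a step that starts at time $t$, the mean squared drift error at time $r$ is at most $F(r)-F(t)+\es^2/t$, by orthogonality. Integrate over $r$ and sum over the steps. The result is at most
\[
\delta\int_{t'}^{t_k}r\,(-dF(r))+\es^2\log\frac{t_k}{t'}\le(\delta d+\es^2)\Big(1+\log\frac{t_k}{t'}\Big)\le\en^2 .\qedhere
\]
\end{proof}

The next argument is familiar from functional inequalities for mixtures \citep{ccn}.

\begin{lemma}\label{lem:mix}
Let $\nu_k=\int\alpha_z\,\pi(dz)$ and $\nu=\int\alpha_z'\,\pi(dz)$. Suppose each $\alpha_z$ has Poincar\'e constant at most $c_Pt_k$, and $\chi^2(\alpha'_z\Vert\alpha_z)\le\Gamma$. Then $\chi^2(\nu\Vert\nu_k)\le\Gamma$ and $\|\nu-\nu_k\|_k^2\le c_P\Gamma$.
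\end{lemma}

\begin{proof}
The first claim is the joint convexity of $\chi^2$. For the second, Cauchy--Schwarz gives
\[
(\alpha_z'(f)-\alpha_z(f))^2\le\Gamma\,\Var_{\alpha_z}f\le c_P\Gamma\,t_k\,\alpha_z(\|\nabla f\|^2).
\]
Integrate over $z$ and use Jensen's inequality.
\end{proof}

We mostly apply this to Gaussians. The law $\cN(v,tI)$ has Poincar\'e constant $t$. For $0\le h\le1/2$ and $\|v-v'\|\le\lambda\sqrt t$, a Gaussian integral gives
\begin{equation}\label{eq:chi}
1+\chi^2\big(\cN(v',(1+h)tI)\,\Vert\,\cN(v,tI)\big)\le(1-h^2)^{-d/2}e^{\lambda^2/(1-h)}\le e^{2\lambda^2+h^2d}.
\end{equation}

\subsection{Neighboring Levels}

In this subsection and in Appendix~\ref{app:main}, the grid is fine. Put $a_k^2=1/t_{k-1}-1/t_k=h/t_k$, so that $\sum_{k\ge1}a_k^2=1$ and $a_kD\le1/(2\sqrt d)$. Let
\[
\Delta_k=\frac1{a_k}\Big(\frac{y_{k-1}}{t_{k-1}}-\frac{y_k}{t_k}\Big).
\]
By time inversion of Brownian motion, $\Delta_k-a_kAx$ is a standard Gaussian independent of $x$, $B$ and $(y_j)_{j\ge k}$. We normalize $\ell_k$ as
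\[
\ell_k(x)=\exp\big(a_k\langle Ax,\Delta_k\rangle-a_k^2\|Ax\|^2/2\big),
\]
so that $\mu_{k-1}\propto\ell_k\mu_k$.

For a law $\pi$ on the ball of radius $D$, let $q_\pi=\int\cN(a_kAx,I)\,\pi(dx)$, with the level $k$ understood. Its density at $\Delta_k$ relative to $\cN(0,I)$ is $\pi(\ell_k)$. Given $(y_j)_{j\ge k}$, the increment $\Delta_k$ has law $q_{\mu_k}$. By convexity, any two such mixtures satisfy
\begin{equation}\label{eq:q}
\KL{q_\pi}{q_{\pi'}}\le2a_k^2D^2,\qquad\chi^2(q_\pi\Vert q_{\pi'})\le e^{4a_k^2D^2}-1\le2 .
\end{equation}
The oscillation of $\log\ell_k$ over the ball is at most
\[
\log M_k:=2a_kD\|\Delta_k\|+a_k^2D^2/2\le\|\Delta_k\|/\sqrt d+1/8 .
\]
Since $m\le d$, every fixed moment of $M_k$ is $O(1)$ when $\Delta_k\sim q_\pi$, for any $\pi$.

\begin{lemma}\label{lem:nbr}
Let $\nu_k'=\nu_k^+P^k_\tau$.
\begin{enumerate}
\item[(i)] Both $\nu_k^+$ and $\nu'_k$ lie between $\nu_k/M_k$ and $M_k\nu_k$. Also $\nu_{k-1}\le2M_k\nu_k$.
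\item[(ii)] $\|\nu_k^+-\nu_{k-1}\|_{k-1}\le1$.
\item[(iii)] For $\psi\ge0$, $\ \nu_k(\psi)\le M_k\sqrt{2\,\nu_{k-1}(\psi^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu_k/M_k\le\mu_{k-1}\le M_k\mu_k$, and Markov kernels preserve such inequalities. Also $\gamma_{t_{k-1}}\le(1+h)^{d/2}\gamma_{t_k}\le2\gamma_{t_k}$. This proves (i). Lemma~\ref{lem:mix} and \eqref{eq:chi} with $\lambda=0$ give (ii) and $\chi^2(\nu_k^+\Vert\nu_{k-1})\le1$. Part (iii) then follows from $\nu_k\le M_k\nu_k^+$ and Cauchy--Schwarz.
\end{proof}

\section{Proofs for Annealed Langevin}\label{app:main}

The measure $\nu_k'$ is what remains of the Bayesian update after relaxing for time $\tau$ towards the \emph{old} target. We first show that it is a good start for the \emph{new} target, and then that reaching it from $\nu_k$ by reweighting is cheap.

\begin{lemma}\label{lem:step}
$\E\,\TV{\nu'_k\hat P_T^{k-1}}{\nu_{k-1}}\lesssim\en+(\tau^2D^2/T)^{1/4}$.
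\end{lemma}

\begin{proof}
Fix $y_k,y_{k-1}$ and a Borel set $E$, and put $f=P_T^{k-1}1_E$. Then
\[
\nu'_kP_T^{k-1}(E)-\nu_{k-1}(E)=\nu_k^+(P^k_\tau f-f)+(\nu_k^+-\nu_{k-1})(f).
\]
By Lemma~\ref{lem:facts}, $\cE_{k-1}(f)\le1/T$ and $t_{k-1}\|\nabla f\|^2\le D^2$. The second term is at most $T^{-1/2}$ by Lemma~\ref{lem:nbr}(ii). Lemma~\ref{lem:nbr}(iii) with $\psi=t_{k-1}\|\nabla f\|^2$ gives
\[
\cE_k(f)\le(1+h)M_k\sqrt{2D^2/T}\le2M_kD/\sqrt T .
\]
By Lemmas~\ref{lem:nbr}(i) and~\ref{lem:facts}(ii), the first term is then at most
\[
M_k\sqrt{2\tau\cE_k(f)}\le2M_k^{3/2}(\tau^2D^2/T)^{1/4}.
\]
These bounds are uniform in $E$.

Now let $\psi(u)=\TV{P_T^{k-1}(u,\cdot)}{\hat P_T^{k-1}(u,\cdot)}$. Passing from $P$ to $\hat P$ costs at most
\[
\nu_k'(\psi)\le M_k\nu_k(\psi)\le M_k^2\sqrt{2\nu_{k-1}(\psi^2)}.
\]
Its expectation is $O(\en)$ by Cauchy--Schwarz and Lemma~\ref{lem:num}.
\end{proof}

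\begin{lemma}\label{lem:frozen}
$\sum_{k=1}^n\E\,\KL{\nu'_k}{\nu_k}\le\cR(\kappa)+O(n\sqrt{\kappa/\tau})$.
\end{lemma}

\begin{proof}
Let $w=d\nu'_k/d\nu_k\le M_k$, and let $\nu$ be any law with $\|\nu-\nu_k\|_k^2\le\kappa$. The Donsker--Varadhan inequality gives
\[
\KL{\nu'_k}{\nu_k}=\nu'_k(\log w)\le\KL{\nu_k^+P^k_\tau}{\nu P^k_\tau}+\log\nu(P^k_\tau w).
\]
The first term is at most $\KL{\nu_k^+}{\nu}$ by data processing. Since $\nu_k(P_\tau^kw)=1$, the second is at most $(\nu-\nu_k)(P^k_\tau w)\le M_k\sqrt{\kappa/\tau}$, by Lemma~\ref{lem:facts}. Take the infimum over $\nu$, then the expectation, and sum over $k$.
\end{proof}

\subsection{The Closed-Loop Process}

Consider one chain with its probes, before line 10 of Algorithm~\ref{alg}. The probes do not affect the chain, so we may include them even if $N=1$. List the variables in this order: $y_n,U_n$, and then, for $k=n,\dots,1$, the probes from $U_k$, the increment $\Delta_k$, and $U_{k-1}$. The increment determines $y_{k-1}$.

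Let $\bA$ be the law of this list when $y$ is drawn from the model. No variable listed before $\Delta_k$ uses $y_0,\dots,y_{k-1}$ except through $y_k,\dots,y_n$. So under $\bA$, the conditional law of $\Delta_k$ given the earlier variables is $q_{\mu_k}$.

Let $\hat\pi_k$ be the empirical measure of the $J$ probes from $U_k$. Define $\bQ$ by drawing $\Delta_k$ from $q_{\hat\pi_k}$ and keeping every other conditional law. Then
\begin{equation}\label{eq:lr}
\bar W:=\frac{d\bQ}{d\bA}=\prod_{k=1}^n\frac{\hat\pi_k(\ell_k)}{\mu_k(\ell_k)} .
\end{equation}
This is the weight $W$ divided by a function of $Y=(y_0,\dots,y_n)$. Let $\bA_k$ and $\bQ_k$ be the laws of $(y_k,\dots,y_n,U_k)$ under $\bA$ and $\bQ$. Let $\bP_k$ be the law of $(y_k,\dots,y_n,u(t_k))$ under the model.

\begin{proposition}\label{prop:loop}
Let $\theta=\max_k\TV{\bP_k}{\bQ_k}$. Then
\begin{align}
\theta&\le D/\sqrt{t_n}+O(n)\big(\en+(\tau^2D^2/T)^{1/4}\big),\label{eq:theta}\\
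\KL{\bQ}{\bA}&\le\cR(\kappa)+2D^2\theta+O(n)\Big(\sqrt{\kappa/\tau}+\sqrt{\en+J^{-1/2}}\Big).\label{eq:klqa}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1. Ideal probes.} Given $y_k$ and $U_k$, draw $U'\sim P^k_\tau(U_k,\cdot)$. Then draw $X'$ from the law of $x$ given $y_k$ and $u(t_k)=U'$. Let $\pi_k$ be the law of $X'$, and let $\tilde\pi_k$ be the law of an actual probe, both given $y_k$ and $U_k$. We claim that, under $\bP_k$,
\begin{equation}\label{eq:probe}
\E\,\TV{q_{\pi_k}}{q_{\tilde\pi_k}}\le3\en,\qquad\E\,\TV{q_{\pi_k}}{q_{\hat\pi_k}}\lesssim\en+J^{-1/2}.
\end{equation}
Indeed, $U'$ has law $\nu_k$ given $y_k$. Replacing $x$ by the projection of $x(\delta)$ moves it by at most $\sqrt{d\delta}\le\en$ on average, and $\TV{\cN(v,I)}{\cN(v',I)}\le\|v-v'\|$. Replacing the reverse diffusion, and then the Langevin diffusion, by their discretizations costs $\en$ each, by \eqref{eq:suff} and Lemma~\ref{lem:num}. This gives the first bound. The second follows because the probes are independent, so that $\E\,\chi^2(q_{\hat\pi_k}\Vert q_{\tilde\pi_k})\le2/J$ by \eqref{eq:q}.

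\textbf{Step 2. Reversibility.} Start from $\bP_k$, draw an ideal probe, and draw $\Delta_k\sim\cN(a_kAX',I)$. Then $(y_k,\dots,y_n,U',X',\Delta_k)$ has the law that $(y_k,\dots,y_n,u(t_k),x,\Delta_k)$ has under the model. By reversibility, the conditional law of $U_k$ given all of these is $P^k_\tau(U',\cdot)$. Hence $(y_{k-1},\dots,y_n)$ has its true law, and given it, $U_k$ has law $\nu_k^+P_\tau^k=\nu'_k$. Writing $I(U_k;\Delta_k\mid y_k,\dots,y_n)$ in two ways gives
\begin{equation}\label{eq:mi}
\E_{\bP_k}\KL{q_{\pi_k}}{q_{\mu_k}}=\E\,\KL{\nu'_k}{\nu_k}.
\end{equation}

\textbf{Step 3. Proof of \eqref{eq:theta}.} We have $\bQ_{k-1}=\bQ_k\mathsf K$, where the Markov kernel $\mathsf K$ draws $\Delta_k\sim q_{\tilde\pi_k}$ and then applies $\hat P_T^{k-1}$. By \eqref{eq:probe} and Step 2,
\[
\TV{\bP_k\mathsf K}{\bP_{k-1}}\le3\en+\E\,\TV{\nu_k'\hat P_T^{k-1}}{\nu_{k-1}}.
\]
Markov kernels do not increase total variation, so these errors add over $k$. Lemma~\ref{lem:step} and the bound $\TV{\nu_n}{\gamma_{t_n}}\le D/\sqrt{t_n}$ give \eqref{eq:theta}.

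\textbf{Step 4. Proof of \eqref{eq:klqa}.} By the chain rule,
\[
\KL{\bQ}{\bA}=\sum_{k=1}^n\E_{\bQ}\,\KL{q_{\hat\pi_k}}{q_{\mu_k}}.
\]
The $k$th divergence lies in $[0,2a_k^2D^2]$ by \eqref{eq:q}. Drawing the probes from a start with law $\bP_k$ in place of $\bQ_k$ therefore changes the sum by at most $2D^2\theta$. Next, because $\KL{q_{\pi_k}}{q_{\hat\pi_k}}\ge0$,
\[
\KL{q_{\hat\pi_k}}{q_{\mu_k}}-\KL{q_{\pi_k}}{q_{\mu_k}}\le\int\log\frac{dq_{\hat\pi_k}}{dq_{\mu_k}}\,d(q_{\hat\pi_k}-q_{\pi_k})\lesssim\sqrt{\TV{q_{\hat\pi_k}}{q_{\pi_k}}}.
\]
The last step is Cauchy--Schwarz, since the logarithm is at most $\log M_k$ in absolute value. Combine this with \eqref{eq:probe}, \eqref{eq:mi} and Lemma~\ref{lem:frozen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\epsilon_0=\epsilon^2/20$ and $b=d(D^2+d)/\epsilon_0$. Choose, in this order, $t_n$, then $\tau$, then $T$ and $J$, and finally $1/\delta$ and $1/\es$, each a large enough polynomial in the problem parameters, $\kappa$, and the earlier choices. Note that $n\le2h^{-1}\log t_n$. By Proposition~\ref{prop:loop} we can ensure
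\[
\en\le\epsilon_0,\qquad3b\theta\le\epsilon_0,\qquad\KL{\bQ}{\bA}\le\cR(\kappa)+\epsilon_0 ,
\]
at the stated cost.

\textbf{Part (a).} The tracking bound follows from Pinsker's inequality:
\[
\E\,\TV{\rho_k}{\nu_k}=\TV{\bA_k}{\bP_k}\le\theta+\sqrt{\KL{\bQ}{\bA}}.
\]
For the $\mathsf{KL}$ bound, let $P$ and $Q$ be the marginals of $\bP_0$ and $\bQ_0$ on the pair $(y,u)$. Let $A'$ be the law of $(y,U_0)$ after line 11. This law dominates $1-\epsilon_0$ times the corresponding marginal of $\bA_0$, so $\KL Q{A'}\le\cR(\kappa)+3\epsilon_0$.

The density of $\nu_0$ is at most $(2\pi)^{-d/2}\le2^{-d}$. Hence
\[
\log\frac{dP}{dA'}\le\log\frac1{\epsilon_0}+\|u\|_1\le b+\|u\|_1 .
\]
Let $F$ be $\log(dP/dA')$ clipped to $[-b,2b]$. Since $\E\|u(1)\|_1^2\le d(D^2+d)$, we have $\E(\|u(1)\|_1-b)_+\le\epsilon_0$. Also $A'(e^F)\le1+e^{-b}\le1+\epsilon_0$. By the Donsker--Varadhan inequality,
\[
\KL P{A'}\le P(F)+\epsilon_0\le Q(F)+3b\theta+\epsilon_0\le\KL Q{A'}+3\epsilon_0\le\cR(\kappa)+6\epsilon_0 .
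\]
By \eqref{eq:suff}, Lemma~\ref{lem:num} and the chain rule, the final denoising adds at most $\en^2$. The marginals of $y$ under $P$ and $A'$ agree, so this bounds $\E\,\KL{\mu_*}{\rho}$.

\textbf{Part (b).} Given $Y$, the chains are independent and identically distributed. Let $S$ be the average of their ratios $\bar W$ from \eqref{eq:lr}. The chain is selected with probability proportional to $\bar W$, so
\[
\E[S\,f(Y,U_0^{\mathrm{sel}})]=\bQ_0(f)
\]
for bounded $f$. The law of $(Y,U_0^{\mathrm{sel}})$ is therefore within $\E|S-1|$ of $\bQ_0$ in total variation.

The function $\E[\bar W\mid Y]$ is the density of the $\bQ$-law of $Y$ relative to its true law. Hence $\E|\E[\bar W\mid Y]-1|\le2\theta$. Split $\bar W$ according to whether it exceeds $e^r$, and bound the lower part by its variance. This gives
\[
\E|S-1|\le2\theta+\sqrt{e^r/N}+2\,\bQ(\bar W>e^r).
\]
The negative part of $\log\bar W$ has $\bQ$-mean at most $1/e$. By Markov's inequality, $\bQ(\bar W>e^r)\le(\cR(\kappa)+1)/r$. Take $r=8(\cR(\kappa)+1)/\epsilon$ and $N\ge16e^r/\epsilon^2$, so that $\E|S-1|\le2\theta+\epsilon/2$. Passing from $\bQ_0$ to $\bP_0$ adds $\theta$, line 11 adds $\epsilon_0$, and denoising adds $\en$. The total is at most $\epsilon$. \qed

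\subsection{Proof of Theorem~\ref{thm:converse}}

Fix $1\le k\le n$. In this proof put $\tau=T/\eta^2$, which enters only through the exact semigroup $P_\tau^k$. We have $\rho_{k-1}=\rho_k\hat P_T^{k-1}$. The hypothesis and the discretization bound in the proof of Lemma~\ref{lem:step} give
\[
\E\,\TV{\nu_kP_T^{k-1}}{\nu_{k-1}}\lesssim\eta .
\]

\textbf{Step 1. The update relaxes.} For a Borel set $E$, put $f=P_\tau^k1_E$. Then $\cE_{k-1}(f)\le2M_k\cE_k(f)\le2M_k/\tau$, and
\[
\nu_k'(E)-\nu_k(E)=(\nu_k^+-\nu_{k-1})(f)+(\nu_{k-1}-\nu_kP_T^{k-1})(f)+\nu_k(P_T^{k-1}f-f).
\]
By Lemmas~\ref{lem:nbr} and~\ref{lem:facts}(ii), the first and third terms are $O(M_k^{3/2}\sqrt{T/\tau})$. Write $g=d\nu_k^+/d\nu_k$ and $w=P_\tau^kg=d\nu'_k/d\nu_k$. We have shown that $\E\,\nu_k(|w-1|)\lesssim\eta$.

\textbf{Step 2. The transport.} Let $\psi=\min(1,1/w)$, and let $\nu$ have density $1-\psi w+g\,P_\tau^k\psi$ relative to $\nu_k$. This density is nonnegative, and it integrates to one by reversibility. For the stationary diffusion at level $k$ and any bounded Lipschitz $f$,
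\[
\nu(f)-\nu_k(f)=\E\big[g(U_0)\psi(U_\tau)(f(U_0)-f(U_\tau))\big]\le M_k\sqrt{2\tau\cE_k(f)} .
\]
So $\|\nu-\nu_k\|_k^2\le2\tau M_k^2$. The density of $\nu$ is at least $g\,P^k_\tau\psi$, so Jensen's inequality gives
\[
\KL{\nu_k^+}{\nu}\le-\nu_k^+(\log P_\tau^k\psi)\le\nu_k(w\log_+w)\le M_k\,\nu_k(|w-1|).
\]

\textbf{Step 3. Summation.} If $M_k\le\eta^{-1/2}$, this $\nu$ is within the budget $2T/\eta^3$. Otherwise use $\nu_k$ itself, at cost at most $\log M_k\le M_k^2\sqrt\eta$. The $k$th term of $\cR(2T/\eta^3)$ is therefore $O(\sqrt\eta)$.

Let $n'\le n$ be the first index with $t_{n'}\ge D^2/\eta$, so that $n'\lesssim h^{-1}\log(2D/\eta)$. The terms with $k>n'$ sum to at most $I(x;y_{n'})\le D^2/(2t_{n'})\le\eta$. \qed

\section{Proofs of the Implications}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
Let $W_\infty(\xi,\xi_k)\le\lambda\sqrt{t_k}$, and put $\nu=\xi*\gamma_{t_k}$. Apply Lemma~\ref{lem:mix} with $\pi$ the coupling and with Gaussian components. The first inequality in \eqref{eq:chi}, for equal variances, gives $\|\nu-\nu_k\|_k^2\le e^{\lambda^2}-1$. By data processing, $\KL{\nu_k^+}{\nu}\le\KL{\xi_{k-1}}{\xi}$.
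\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Here $(Z,x)$ is independent of the Brownian motions. Let $\varpi_k=\Law(Z\mid y_k)$. Let $\alpha_z$ and $\alpha'_z$ be the laws of $u(t_k)$ given $(Z=z,y_k)$ and given $(Z=z,y_{k-1})$. Then
\[
\nu_k=\int\alpha_z\,\varpi_k(dz),\qquad\nu_k^+=\int\alpha'_z\,\varpi_{k-1}(dz),\qquad\alpha'_z\le M_k\alpha_z .
\]
Take $\nu=\int\alpha'_z\,\varpi_k(dz)$, which has the new components and the old weights. By Lemma~\ref{lem:mix}, $\|\nu-\nu_k\|_k^2\le c_PM_k$. Also $\KL{\nu_k^+}{\nu}\le\KL{\varpi_{k-1}}{\varpi_k}$, and the expectations of these terms sum to at most $I(Z;y)$.

If $c_PM_k>\kappa$, use $\nu_k$ instead. A tilt whose logarithm has oscillation $o$ has $\mathsf{KL}$ divergence at most $o^2/8$. The cost in this case is thus at most $(\log M_k)^2c_PM_k/\kappa$. This has expectation $O(a_k^2D^2d\,c_P/\kappa)$, and $\sum_ka_k^2=1$.

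It remains to check the three cases. Conditioning on $y(t)$ preserves log-concavity. A log-concave law has Poincar\'e constant at most an absolute constant times its second moment \citep{bobkov}. An $L$-Lipschitz map multiplies the constant by at most $L^2$, and convolution with $\gamma_t$ adds at most $t$. This gives (i) and (ii).

In (iii), the coordinates of $v$ remain independent given $(Z,y(t))$. Condition on this pair, and let $F(v)=\E[f(u(t))\mid v]$. The Gaussian Poincar\'e and Efron--Stein inequalities give
\[
\Var f\le t\,\E\|\nabla f\|^2+\frac12\sum_{i\le m}\E(F(v)-F(v^i))^2,
\]
where $v^i$ has coordinate $i$ resampled. Each summand is at most $e^{\lambda^2}t\,\E\|\nabla f\|^2$, by the display in the proof of Lemma~\ref{lem:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Let $V\sim\xi_k$ and $V'\sim\xi_{k-1}$ be coupled so as to attain $j_k(\lambda)$. Put $V''=V$ if $\|V-V'\|\le\lambda\sqrt{t_{k-1}}$, and $V''=V'$ otherwise. The law $\nu=\Law(V'')*\gamma_{t_k}$ satisfies $\TV{\nu}{\nu_k}\le j_k(\lambda)$.

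Let $\Gamma=e^{2\lambda^2+h^2d}$. By Lemma~\ref{lem:mix} and \eqref{eq:chi}, both $1+\chi^2(\nu\Vert\nu_{k-1})$ and $\|\nu-\nu_{k-1}\|_{k-1}^2$ are at most $\Gamma$. Testing against $P_T^{k-1}1_E$ gives $\TV{\nu P_T^{k-1}}{\nu_{k-1}}\le\sqrt{\Gamma/T}$. By Cauchy--Schwarz and Lemma~\ref{lem:num}, discretization adds at most $\sqrt\Gamma\,\en$ in expectation. Therefore
\[
\E\,\TV{\rho_0}{\nu_0}\le D/\sqrt{t_n}+\sum_{k\le n}\E\,j_k(\lambda)+n\sqrt\Gamma\,(T^{-1/2}+\en).
\]
Lines 11 and 12 add at most $\epsilon_0+\en$. Choose $\epsilon_0$, $t_n$, $T$, $\delta$ and $\es$ in turn so that the terms other than the sum total at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Except with probability $e^{-d/2}$, we have $\|y_k-y_{k-1}\|\le2\sqrt{dht_{k-1}}$. On this event, the outputs of $G$ at the two levels with a common seed differ by at most $3L\sqrt{dht_{k-1}}=3\lambda\sqrt{t_{k-1}}$. Glue this coupling to the two assumed ones, and use $\|H\|\le1$. This gives $\E\,j_k(6\lambda)\le3\eta$.

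Moreover, $j_k(6\lambda)=0$ once $\lambda\sqrt{t_{k-1}}\ge D$. That leaves $O(h^{-1}\log(2+D/\lambda))$ levels. Finally $h^2d\le\lambda^2$, and Theorem~\ref{thm:coarse} applies.
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1. The priors.} Take binary linear codes $\mathcal D\subset\mathcal C$ of length $m$ and dimensions $m/3$ and $m/2$, such that $\mathcal C$ and $\mathcal D^\perp$ have minimum distance at least $m/20$. A random nested pair works for large $m$ by a union bound, since the binary entropy of $1/20$ is less than $1/3$.

View words as points of $\{\pm1\}^m$. Let $K=2^{m/6}=e^I$. Let $\mathcal D_1,\dots,\mathcal D_K$ be the cosets of $\mathcal D$ in $\mathcal C$, and let $c_1,\dots,c_K$ be distinct words of $\mathcal C$. If a word of $\mathcal C$ is scaled by $s$ and observed with noise $\gamma_t$, nearest-word decoding fails with probability at most
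\begin{equation}\label{eq:dec}
2^{m/2}e^{-s^2m/(40t)} .
\end{equation}
Fix a large absolute constant $\bar t\ge400$. For a permutation $\sigma$ of $[K]$, let the prior be the law of
\[
x=(20\sqrt{\bar t}\,c_z,\ 20\,b),
\]
with $z$ uniform on $[K]$ and $b$ uniform on $\mathcal D_{\sigma(z)}$. The vector $Hx$ takes $K$ values, at mutual distances at most $40\sqrt{\bar tm}$. This proves (a).

\textbf{Step 2. The denoiser for $t<\bar t$.} Decode an index $\hat z$ from the first block of the query, and return $\E[x\mid x(t),z=\hat z]$. This needs one evaluation of $\sigma$. Since $\varphi_t(x(t))$ is the conditional expectation of $\E[x\mid x(t),z]$ given $x(t)$, the mean squared error is at most $4D^2\Pr[\hat z\ne z]$. By \eqref{eq:dec}, this is at most $4D^22^{m/2}e^{-10m\bar t/t}\le te^{-m}$ for large $m$.

\textbf{Step 3. The denoiser for $t\ge\bar t$.} Return the exact denoiser of the prior $\bar p$ in which $b$ is uniform on the cube and independent of $z$. This does not use $\sigma$. The Fourier expansion of the indicator of a coset gives
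\[
F(v,w):=\frac{p_t(v,w)}{\bar p_t(v,w)}=1+\sum_{S\in\mathcal D^\perp\setminus\{0\}}\beta_S(v)\prod_{i\in S}\tanh(20w_i/t).
\]
Here $\beta_S(v)$ is the posterior mean, given the first block $v$, of a sign determined by $z$. So $|\beta_S|\le1$ and $\|\nabla\beta_S\|\le20\sqrt{m/t}$.

Except with probability $e^{-2m}$, we have $\|w\|\le4\sqrt{mt}$. On this event, the AM--GM inequality bounds any product of $j\ge m/40$ of the factors $|\tanh(20w_i/t)|$ by
\[
\Big(\frac{20\|w\|}{t\sqrt j}\Big)^j\le\big(80\sqrt{40/\bar t}\big)^j\le2^{-m}e^{-2m},
\]
provided $\bar t$ is large enough. Thus $|F-1|\le e^{-2m}$ and $\sqrt t\,\|\nabla F\|\lesssim me^{-2m}$ on the event. The two denoisers differ by $t\nabla\log F$, and never by more than $2D$. The mean squared error is again at most $te^{-m}$.

\textbf{Step 4. Inversion.} Let $\sigma$ be uniformly random. Given $\sigma(z)$, one can generate $y$ and answer each denoiser call with at most one evaluation of $\sigma$. With $Q$ evaluations, the preimage $z$ can be guessed with probability at most $(Q+1)/K$.

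Let $E$ be the event that the first block of a sample decodes to $\sigma^{-1}$ of the coset decoded from $y$. By \eqref{eq:dec}, $E$ has probability at least $1-2e^{-9m}$ under the target. For some $\sigma$, its probability under the algorithm is at most $(Q+1)/K+e^{-9m}\le(Q+2)/K$. This gives the total variation bound. For $Q+2\le K$, data processing gives
\[
\E\,\KL{\mu_*}{\rho}\ge(1-2e^{-9m})\log\frac K{Q+2}-\log2\ge I-\log(Q+2)-1 .
\]
For larger $Q$ the bound is trivial. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\gamma$ be the standard Gaussian density on $\R$, and take
\[
p(a,b)=\frac12\sum_{z=\pm1}\gamma(a-\omega z)\,\gamma(b)\Big(1+\frac z2\sin\omega b\Big),\qquad R(a,b)=\frac12\Big(\omega b-\frac\pi2\Big)^2 .
\]
Put $\omega_s=\omega e^{-s}$, $c_s=e^{-\omega^2(1-e^{-2s})/2}$ and $r_s(b)=\frac12c_s\sin\omega_sb$. Then
\[
p_s^{\mathrm{OU}}(a,b)=\frac12\sum_{z=\pm1}\gamma(a-\omega_sz)\gamma(b)(1+zr_s(b))\propto\gamma(a)\gamma(b)\cosh(\omega_sa)\big(1+r_s(b)\tanh\omega_sa\big).
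\]
The prior is centered and $O(\omega)$-sub-Gaussian. The last formula at $s=0$ shows that its score is $O(\omega^2)$-Lipschitz.

\textbf{The target.} The posterior weight of $z=1$ is $\frac12(1+\E\,r_s(b))$, where $b\sim\cN\big(\frac{\pi\omega}{2(1+\omega^2)},\frac1{1+\omega^2}\big)$. For $s=o(\omega^{-2})$, the probability of $\{a>0\}$ therefore tends to $\frac12+\frac14e^{-1/2}>0.651$.

\textbf{The algorithm.} Its annealing phase takes LMC steps of size $\delta\le1$ with drift $\nabla\log p_s^{\mathrm{OU}}-\nabla R$, and lowers $s$ by $\delta/K$ at each step. Its warm start leaves the law of $a$ symmetric. The drift of $a$ is
\[
-a+\omega_s\tanh\omega_sa+\frac{\omega_sr_s(b)\,\mathrm{sech}^2\omega_sa}{1+r_s(b)\tanh\omega_sa}.
\]
Define a reference chain by deleting the last term and changing nothing else. In the reference chain $a$ evolves autonomously and symmetrically, so $\Pr[a>0]=\frac12$ at every step. By the chain rule, the $\mathsf{KL}$ divergence of the reference path from the actual path is at most
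\begin{equation}\label{eq:ref}
\sum_{\text{steps}}\omega^2c_s^2\,\E_{\mathrm{ref}}\,\mathrm{sech}^2\omega_sa .
\end{equation}
It suffices to show that this tends to zero. For $s\ge1$ we have $c_s^2\le e^{-\omega^2/2}$.

For $s\le2$ we have $\omega_s\ge\omega/8$. The mean of one reference step is $\phi(a)=(1-\delta)a+\delta\omega_s\tanh\omega_sa$, which is odd and increasing. By concavity, $\omega_s\tanh\omega_sa\ge2a$ on $[0,\omega_s/4]$. Hence $|\phi(a)|\ge(1+\delta)\min(|a|,\omega_s/4)$. With $V(a)=e^{-a^2/2}$ and $\zeta\sim\cN(0,1)$,
\[
\E\,V\big(\phi(a)+\sqrt{2\delta}\,\zeta\big)=\frac{e^{-\phi(a)^2/(2+4\delta)}}{\sqrt{1+2\delta}}\le e^{-\delta/2}V(a)+e^{-\omega^2/2048}.
\]
By the time $s<1$, at least $K/\delta-1$ such steps have been made. From then on,
\[
\E_{\mathrm{ref}}V(a)\le e^{-(K-1)/2}+e^{o(\omega)}e^{-\omega^2/2048}\le e^{-\omega/3}
\]
for large $\omega$. Finally, $\mathrm{sech}^2\omega_sa\le4e^{-2\omega_s|a|}\le4V(a)+4e^{-8\omega_s^2}$. So each of the $e^{o(\omega)}$ terms of \eqref{eq:ref} is $O(\omega^2e^{-\omega/3})$. By Pinsker's inequality, every iterate has $\Pr[a>0]=\frac12+o(1)$. \qed

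\end{document}
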